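# Clustering from Rankings with One Query per Point: One2all Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances are often easier to compare than to measure. We study $n$ points in an unknown metric, where each point ranks the others by distance and an exact distance costs a *query* to one of its endpoints. For $k\ge 3$, rankings alone give no bounded approximation ratio (*distortion*) for $k$-median. For general $k$, the best known mechanisms with constant distortion ask each point $O(\log k\log n)$ queries. We show that one query per point suffices.

Our main construction is the *one2all forest*: at most $n-1$ pairs, chosen from the rankings alone, whose lengths determine **all** distances within a factor of $9$. It gives deterministic distortion $9$ for every $k$ and every monotone norm at once. When centroids come from a separate set of candidates, three queries per point give constant distortion. We also show that $\Theta(n\epsilon^{-1}\log(1/\epsilon))$ adaptive queries are necessary and sufficient to determine all distances within $1+\epsilon$. Finally, the forest and one2all sampling together give distortion $1+\epsilon$ for $k$-median and $k$-means with $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ queries in total.

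## 1 Introduction

Choosing representatives for a population is a clustering problem in which distances are hard to obtain. The population is a set $X$ of $n\ge2$ points with an unknown metric $d$. Each point $x$ reports a ranking of $X$ from nearest to farthest. A *mechanism* sees all the rankings and may also *query* a point $x$ for a distance $d_{xy}$.

For a set $Q\subseteq X$ of *centroids*, let $d_{xQ}=\min_{q\in Q}d_{xq}$. Given a monotone norm, the cost of $Q$ is
$$V(Q)=\big\|(d_{xQ})_{x\in X}\big\| ,$$
and $V^*$ is the smallest cost of at most $k$ centroids. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center. The sum of the $\ell$ largest entries gives $\ell$-centrum. A mechanism has *distortion* $c$ [16] if it returns at most $k$ centroids of cost at most $cV^*$.

Without queries, the distortion of $k$-median is unbounded for $k\ge3$ [2, 17]. Burkhardt et al. [1] asked how many queries constant distortion requires. They used $2k$ queries in total for $k$-center, $O(k^4\log^5 n)$ for $\ell_p$ norms, and one query per point for facility location. They proved an $\Omega(k)$ lower bound and left general norms open.

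Pulyassary and Swamy [17] studied the largest number of queries put to any one point. For $\ell$-centrum they gave randomized mechanisms with constant distortion and $O(\log k\log n)$ queries per point, or alternatively $\tilde O(k)$ per point, or $\tilde O(k^2)$ in total. Here $\tilde O$ hides powers of $\log n$. Gadekar et al. [7] studied fair $k$-center in the same model.

These results leave the per-point complexity of $k$-median between $1$ and $O(\log k\log n)$. Their queries are also tailored to $k$ and to the objective. Learning the whole metric looks much harder. Without rankings, any bounded error requires $\binom n2$ queries, since one close pair can hide in a uniform metric. We show that with rankings, $n-1$ queries are enough.

### Contribution Overview

A related result is the *one2all* theorem of Cohen, Chechik, and Kaplan [5]. It uses one distance per point, the distance to a fixed set $M$, to bound the point's share in the cost of every clustering that is not much cheaper than $M$. Its proof rests on a dichotomy. An unknown distance from $x$ is either bounded by a multiple of the known one, or so much larger that $x$ can be replaced by its centroid in $M$.

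We first give a similar dichotomy that can be read off the rankings. It shows that pairs whose lengths are not certifiably similar cannot form a cycle. A maximal family of such pairs is therefore a forest, and each point needs to report only the distance to its parent. This determines the metric within a factor of $9$, and so **one query per point is necessary and sufficient for constant distortion**. The queries are deterministic, are asked in one round, and do not depend on $k$ or the norm. The same answers serve constrained clustering, facility location, matching, and network design.

We then learn the metric within $1+\epsilon$ from $O(n\epsilon^{-1}\log(1/\epsilon))$ queries, and we prove a matching lower bound. The closest earlier procedure [17] spends $O(n\log^2 n)$ queries for fixed $\epsilon$ and covers only a polynomial range of distances around $V^*$. Ours covers all distances, with no assumption on dimension or aspect ratio.

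For small $k$, most points need not be queried. We obtain constant distortion for all monotone symmetric norms at once by asking $O(k\log^2 n)$ points one query each. A stratified version of the one2all sample then gives distortion $1+\epsilon$ for $k$-median and $k$-means with $\tilde O(k)$ queries in total, for fixed $\epsilon$.

Section 2 fixes notation and recalls one2all. Section 3 defines the forest and states its consequences, and Section 4 contains the proof. Section 5 treats accuracy $1+\epsilon$, and Section 6 treats small $k$.

## 2 Rankings, stretch, and one2all

The ranking of $x$ is a linear order $\preceq_x$ on $X$ that starts with $x$. It is *consistent* with $d$, meaning that $y\preceq_x z$ implies $d_{xy}\le d_{xz}$. Each point may break ties arbitrarily. We call
$$B(x,y)=\{z : z\preceq_x y\}$$
a *ranking ball*. Every nonempty metric ball centered at a point of $X$, open or closed, is a ranking ball. A *pair* is a set $e=\{x,y\}$ of two distinct points, and $d_e=d_{xy}$.

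### 2.1 Stretch

An estimate $\hat d$ has *stretch* $c$ on $Y$ if $d_e\le \hat d_e\le c\,d_e$ for all pairs $e\subseteq Y$. Replacing $\hat d$ by its shortest-path closure preserves both inequalities, so we always take $\hat d$ to be a metric.

The following standard reduction (see [9]) lets us work on a subset.

**Lemma 2.1.** Suppose each $x\in X$ is assigned to a point $m(x)$ in a set $M$ of allowed centroids, and $\|(d_{x\,m(x)})_x\|\le aV^*$. Let $\hat d$ have stretch $c$ on $M$, and let $Q\subseteq M$ minimize $\|(\hat d_{m(x)Q})_x\|$ subject to $|Q|\le k$. Then $V(Q)\le (a+2c(a+1))V^*$.

*Proof.* Let $Q^*$ be optimal, and form $Q'$ by moving each of its members to a nearest point of $M$. Then
$$d_{m(x)Q'}\le 2d_{m(x)Q^*}\le 2(d_{x\,m(x)}+d_{xQ^*}).$$
Hence $\|(d_{m(x)Q})_x\|\le\|(\hat d_{m(x)Q'})_x\|\le 2c(a+1)V^*$. Moving the points back adds at most $aV^*$. ∎

### 2.2 The one2all bound

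For $k$-median with unit weights, the theorem of [5] gives the following. If $x$ belongs to the cluster $X_m$ of $m\in M$, then for every $Q$,
$$\frac{d_{xQ}}{V(Q)}\le \max\Big\{1,\frac{V(M)}{V(Q)}\Big\}\cdot\max\Big\{\frac{2d_{xM}}{V(M)},\ \frac{8}{|X_m|}\Big\}. \tag{1}$$
The two terms in the last maximum correspond to the cases $d_{xQ}\le 2d_{xM}$ and $d_{xQ}>2d_{xM}$. Sampling in proportion to this maximum serves all $Q$ whose cost is not far below $V(M)$. We prove the variants we need directly.

We also use Hoeffding's inequality [11]: a sum of independent variables with ranges of lengths $b_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_i b_i^2)$.

## 3 One2all forests

The *hull* of a pair $e=\{x,y\}$ is
$$H(e)=B(x,y)\cup B(y,x).$$
We say that $e$ *covers* a pair $f$ if the endpoints of $f$ can be named $u,v$ so that
$$u\in H(e)\quad\text{and}\quad v\preceq_u w\ \text{ for some } w\in H(e).$$
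Two pairs are *similar* if each covers the other. Every pair is similar to itself. Similarity need not be transitive.

A *one2all forest* is an inclusion-maximal set $F$ of pairs in which no two distinct members are similar. One greedy pass over the pairs finds such a set, in polynomial time and with no queries. By maximality, every pair $e$ is similar to a member of $F$. We fix one such member $f(e)$ and call it the *proxy* of $e$.

**Theorem 3.1 (one2all forest).** The graph $(X,F)$ has no cycle. For every metric $d$ consistent with the rankings and every pair $e$,
$$\tfrac13\, d_{f(e)}\le d_e\le 3\,d_{f(e)} .$$

We prove the theorem in Section 4. To use it, root each tree of $F$ and let each non-root point *own* the edge to its parent. An edge is always queried from its owner.

Call an objective *scalable* if its feasible solutions $\sigma$ do not depend on the metric, and $d\le d'\le c\,d$ implies
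$$\mathrm{cost}(\sigma,d)\le \mathrm{cost}(\sigma,d')\le c\cdot\mathrm{cost}(\sigma,d).$$
Clustering under any monotone norm is scalable, also with capacities, group quotas, or outliers. So are facility location with known opening costs, minimum perfect matching, Steiner tree, and the traveling salesman problem.

**Corollary 3.2.** One round of queries, at most one per point, gives an estimate of stretch $9$ on $X$. The same answers give distortion $9$ for every scalable objective. A polynomial-time $\beta$-approximation for known metrics gives distortion $9\beta$ in polynomial time.

*Proof.* Query all of $F$, and let $\hat d$ be the shortest-path closure of the estimates $3d_{f(e)}$. If $\sigma$ is a $\beta$-approximation under $\hat d$ and $\sigma^*$ is optimal under $d$, then
$$\mathrm{cost}(\sigma,d)\le \mathrm{cost}(\sigma,\hat d)\le\beta\,\mathrm{cost}(\sigma^*,\hat d)\le 9\beta\,\mathrm{cost}(\sigma^*,d).\qquad∎$$

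We can also learn a subset at a price proportional to its size.

**Corollary 3.3.** For every nonempty $Y\subseteq X$, querying at most $|Y|-1$ edges of $F$ gives stretch $81$ on $Y$. Over any sequence of such calls, each point is queried at most once.

*Proof.* Build a one2all forest for the rankings restricted to $Y$, with proxy map $g$. For each of its edges, query the proxy in $F$, unless it is already known. Two applications of Theorem 3.1 give $d_e\le 9d_{f(g(e))}\le81d_e$. ∎

The count $n-1$ is optimal for deterministic mechanisms of any finite stretch $c$. Let $X=\{1,\dots,n\}$ and $d_{ij}=h_{\max(i,j)}$ for $i\neq j$, where $h_j\in\{b^{2j},b^{2j+1}\}$ and $b>c$. One set of rankings is consistent with all these metrics, and each query reveals only one of $h_2,\dots,h_n$.

## 4 Proof of the forest theorem

The metric enters only through part (b) of the first lemma.

**Lemma 4.1.** (a) If $f\subseteq H(e)$, then $e$ covers $f$. (b) If $e$ covers $f$, then $d_f\le 3d_e$.

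*Proof.* For (a), take $w=v$. For (b), every point of $H(e)$ is within $d_e$ of an endpoint of $e$. So $H(e)$ has diameter at most $3d_e$, and $d_{uv}\le d_{uw}\le 3d_e$. ∎

Part (b) gives the inequalities of Theorem 3.1. It remains to exclude cycles. The next lemma resembles the one2all dichotomy. A pair that touches a group of points either has its length bounded by the group's scale, or contains the whole group in its hull.

**Lemma 4.2.** Let $W\subseteq H(e)$, and let $f$ be a pair with an endpoint in $W$. Then $e$ covers $f$, or $W\subseteq H(f)$.

*Proof.* Write $f=\{u,v\}$ with $u\in W$. If $v\preceq_u w$ for some $w\in W$, then $e$ covers $f$. Otherwise $W\subseteq B(u,v)\subseteq H(f)$. ∎

For a set $T$ of pairs, let $X_T$ be the set of their endpoints. We call $T$ *connected* if the graph $(X_T,T)$ is connected.

**Lemma 4.3.** Every nonempty connected $T\subseteq F$ contains a pair $e$ with $X_T\subseteq H(e)$.

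*Proof.* We use induction on $|T|$. The case $|T|=1$ is immediate, so let $|T|\ge2$.

We first find a member of $T$ that covers all of $T$. Choose $g\in T$ so that $T'=T\setminus\{g\}$ is connected. For example, grow $T$ one adjacent edge at a time and take the last edge. By induction, $X_{T'}\subseteq H(e')$ for some $e'\in T'$. Since $g$ has an endpoint in $X_{T'}$, Lemma 4.2 shows that $e'$ covers $g$ or $X_{T'}\subseteq H(g)$. Put $e=e'$ in the first case and $e=g$ otherwise. In both cases, Lemma 4.1(a) shows that $e$ covers every member of $T$.

Now let $T_1$ be a connected component of $T\setminus\{e\}$. Since $T$ is connected, $X_{T_1}$ contains an endpoint of $e$. By induction, $X_{T_1}\subseteq H(f)$ for some $f\in T_1$. The pairs $e$ and $f$ are distinct members of $F$, and $e$ covers $f$, so $f$ does not cover $e$. Lemma 4.2, with the roles of $e$ and $f$ exchanged, gives $X_{T_1}\subseteq H(e)$. This holds for every component, and $e\subseteq H(e)$. ∎

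**Lemma 4.4.** $F$ contains no cycle.

*Proof.* Suppose $T\subseteq F$ is a cycle. Lemma 4.3 gives $e\in T$ with $X_T\subseteq H(e)$. The path $T\setminus\{e\}$ has the same vertex set, so it contains a pair $f$ with $X_T\subseteq H(f)$. By Lemma 4.1(a), $e$ and $f$ are similar, a contradiction. ∎

This completes the proof of Theorem 3.1.

### 4.1 Separate candidates

In general committee elections, centroids come from a candidate set $A$ that lies in a common metric space with $X$. Locations may coincide. Points rank only candidates and report only distances to candidates. The bound of [17] in this model is again $O(\log k\log n)$ queries per point.

Lemmas 4.2–4.4 do not use consistency, so the forest tolerates slightly inaccurate rankings. We combine this with a filtering step in the style of [3].

**Theorem 4.5.** With separate candidates, a deterministic mechanism that asks each point at most three queries has distortion at most $532$, for all $k$ and all monotone norms at once.

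*Proof.* Let $t(x)$ be the first choice of $x$. The first query asks for $r_x=d_{x\,t(x)}$.

Scan the points in nondecreasing order of $r_x$, keeping a set $M\subseteq A$ that starts empty. If $M\ne\emptyset$, the second query asks $x$ for the distance to its favorite member of $M$. If this distance is at most $12r_x$, let $m(x)$ be that member. Otherwise, or if $M=\emptyset$, add $t(x)$ to $M$, put $m(x)=t(x)$, and call $x$ the *delegate* of $t(x)$. In all cases $d_{x\,m(x)}\le 12r_x\le12 d_{xQ}$ for every $Q\subseteq A$.

If delegate $y$ was scanned after delegate $x$, then $d_{t(x)t(y)}>11r_y\ge 11r_x$. So if $x$ is the delegate of $u$, then for every $v\in M\setminus\{u\}$,
$$\tfrac{10}{11}d_{uv}\le d_{xv}\le\tfrac{12}{11}d_{uv}. \tag{2}$$

Give each $u\in M$ the ranking of its delegate, restricted to $M$, and build a one2all forest on $M$. By (2), $v\preceq_u w$ implies $d_{uv}\le\frac65 d_{uw}$. Thus $H(e)$ has diameter at most $\frac{17}5d_e$, and the factor $3$ in Lemma 4.1(b) becomes $\frac65\cdot\frac{17}5=4.08$.

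The third query asks the delegate of each non-root $u$ for its distance to the parent of $u$. By (2), the answers give stretch $\frac65(4.08)^2<20$ on $M$. Apply Lemma 2.1 with $a=12$ and $c=20$. ∎

## 5 Distance oracle

We return to the model of Section 2 and reduce the stretch to $1+\epsilon$. The bound in this section is on the total number of queries.

**Theorem 5.1.** For $0<\epsilon\le 1/2$, a deterministic mechanism computes an estimate of stretch $1+\epsilon$ on $X$ with $O(n\epsilon^{-1}\log(1/\epsilon))$ queries.

### 5.1 One threshold

Binary search in every ranking finds all pairs of length at most $\tau$ with $O(n\log n)$ queries. We remove the logarithm by using the fact that each pair appears in two rankings. Crossing chains of this kind underlie the exponential bounds on the number of stable matchings [12, 15], and Linial and Saks [13] relate searching an order to counting its ideals. The following lemma is in that spirit, and we prove it directly.

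**Lemma 5.2.** Given $Y\subseteq X$ and $\tau$, all pairs $e\subseteq Y$ with $d_e\le\tau$ can be identified with at most $12|Y|$ queries.

*Proof.* Let $N=|Y|$, and suppose $m>0$ pairs are still undecided. In the graph of undecided pairs, repeatedly delete vertices of degree below $m/N$. This removes fewer than $m$ edges, so it leaves a nonempty graph $G$ of minimum degree $\delta\ge m/N$.

Order the $g$ edges of $G$ at a vertex $y$ by $\preceq_y$. Call the $i$th edge *central for $y$* if $\min\{i,g+1-i\}\ge g/4$. At least half of the edges at $y$ are central for $y$. By averaging, some vertex $x$ has a set $L$ of at least $\delta/2$ neighbors $y$ for which $\{x,y\}$ is central for $y$. Query $d_{xy_0}$, where $y_0$ is a median of $L$ under $\preceq_x$.

Suppose $d_{xy_0}\le\tau$. At least $\delta/4$ members $y$ of $L$ satisfy $y\preceq_x y_0$. For each of them, $z\preceq_y x$ implies $d_{yz}\le d_{xy}\le\tau$, which decides at least $\delta/4$ edges of $G$ at $y$. Each edge is counted at most twice, so at least $\delta^2/32$ edges are decided. The case $d_{xy_0}>\tau$ is the same with the orders reversed.

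The number of undecided pairs thus falls to $m'\le m-m^2/(32N^2)$. If $m'>0$, then $1/m'-1/m\ge 1/(32N^2)$. After $6N$ queries, fewer than $6N$ pairs remain, and we query them all. ∎

### 5.2 All scales

At scale $\tau$, a point much closer than $\tau$ to a centroid can be replaced by that centroid. We take the centroids from a farthest-first traversal [8]. As in compressed net trees [10], few combinations of a point and a scale then need any work.

**Algorithm 1: Distance oracle**

1. Compute a metric $\hat d$ of stretch $9$ by Corollary 3.2. Put $\eta=\epsilon/8$.
2. Order $X$ as $x_1,\dots,x_n$, each time taking a point farthest under $\hat d$ from its predecessors. Let $\lambda_i$ be that distance, with $\lambda_1=\infty$. Put $M_r=\{x_i:\lambda_i>r\}$.
3. For each integer power $\tau$ of $1+\eta$, let $Y_\tau$ consist of the points of $M_{\eta\tau}$ that have another point of $M_{\eta\tau}$ within $\hat d$-distance $9\tau$. If $Y_\tau\ne\emptyset$, apply Lemma 5.2 to $(Y_\tau,\tau)$.
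4. A pair $\{x,y\}$ *passes* at $\tau$ if $d_{x'y'}\le\tau$, where $x',y'$ are the $\hat d$-nearest points of $M_{\eta\tau}$ to $x,y$. Estimate $d_{xy}$ by $(1+2\eta)\tau$ for the smallest $\tau$ at which the pair passes.

*Proof of Theorem 5.1.* The values $\lambda_i$ are nonincreasing. So under $\hat d$, every point is within $r$ of $M_r$, and distinct points of $M_r$ are more than $r$ apart.

A pair of $M_{\eta\tau}$ that is not contained in $Y_\tau$ has $\hat d$-length above $9\tau$, and hence true length above $\tau$. Step 4 therefore needs no further queries.

We have $|d_{xy}-d_{x'y'}|\le2\eta\tau$. So passing implies $d_{xy}\le(1+2\eta)\tau$, and $d_{xy}\le(1-2\eta)\tau$ implies passing. The stretch is at most
$$\frac{(1+2\eta)(1+\eta)}{1-2\eta}\le1+\epsilon .$$

To count queries, consider a point of $Y_\tau\cap M_{18\tau}$. It has another point of $M_{\eta\tau}$ within $\hat d$-distance $9\tau$. Points of $M_{18\tau}$ are more than $18\tau$ apart, so this neighbor is outside $M_{18\tau}$, and no two such points share a neighbor. Hence
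$$|Y_\tau|\le 2\,|\{i:\eta\tau<\lambda_i\le18\tau\}| .$$
Each index $i$ is counted for at most $1+\log_{1+\eta}(18/\eta)$ values of $\tau$. Summing $12|Y_\tau|$ over $\tau$ gives the bound. ∎

### 5.3 Lower bound

**Theorem 5.3.** Let $\epsilon\le1/36$ and $n\ge\epsilon^{-2}$. A mechanism that attains stretch $1+\epsilon$ with probability at least $2/3$ on every input makes $\Omega(n\epsilon^{-1}\log(1/\epsilon))$ expected queries on some input.

*Proof.* Let $X=\{1,\dots,n\}$, and call $|x-y|$ the *offset* of $\{x,y\}$. Any assignment of lengths with
$$\epsilon|x-y|+2\le d_{xy}\le\epsilon|x-y|+4 \tag{3}$$
satisfies the triangle inequality.

Define levels $t_i=3(1+2\epsilon)^i$ for $0\le i\le I$, where $I$ is the largest index with $t_I\le1/(2\epsilon)$. Then $I=\Omega(\epsilon^{-1}\log(1/\epsilon))$, and consecutive levels differ by between $6\epsilon$ and $1$. Give each pair of offset $j$ the smallest level that is at least $\epsilon j+2$, or length $\epsilon j+2$ if there is no such level.

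For $i<I$, let $j_i=\lfloor(t_i-2)/\epsilon\rfloor$. These offsets are distinct and lie in $[1,n/2]$. Pairs of offset $j_i$ have length $t_i$, and pairs of larger offset have length at least $t_{i+1}$. The pairs of offset $j_i$ form disjoint paths with at least $n/2$ edges in total, so they contain a matching $E_i$ of size at least $n/4$.

For each $i<I$, raise each pair of $E_i$ to length $t_{i+1}$, independently with probability $1/2$. Every outcome satisfies (3). Let each point rank the others by offset, placing its $E_i$-partner, if it has one, last among the points at offset $j_i$. These rankings are consistent with every outcome.

There are at least $nI/4$ independent bits, and a query reveals at most one. An estimate of stretch $1+\epsilon$ determines all of them. If a bit is left unqueried, the conditional success probability is at most $1/2$. So the mechanism queries all the bits with probability at least $1/3$. ∎

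## 6 Clustering with few queries

We now seek a total number of queries that is nearly linear in $k$. We cannot afford the $n$ distances $d_{xM}$ that appear in (1), so we first compute upper bounds that can replace them.

### 6.1 A coarse partition

We adapt the successive sampling of Mettu and Plaxton [14]. The quality of each sample can be checked from the rankings, so the procedure is deterministic.

**Lemma 6.1.** By querying $O(k\log^2n)$ edges of $F$, we can partition $X$ into $O(k\log n)$ parts $P$ and compute numbers $D_P\ge\mathrm{diam}(P)$ with the following property. Put $D_x=D_P$ for $x\in P$. Then $\|(D_x)_x\|\le 972\,V^*$ for every monotone symmetric norm.

*Proof.* Let $Z$ be the set of unassigned points, initially $X$. While $Z\neq\emptyset$, perform the following round.

Choose a multiset $Y$ of $O(k\log n)$ points of $Z$ such that, for every union of at most $k$ ranking balls, the fractions of $Y$ and of $Z$ in the union differ by at most $1/8$. There are at most $n^{2k}$ unions, so $Y$ exists by Hoeffding's inequality and a union bound. Finding it takes no queries.

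Compute $\hat d$ of stretch $81$ on $Y$ by Corollary 3.3. Choose $C\subseteq Y$ with $|C|\le k$, and $R\ge0$ as small as possible, so that at least half of $Y$ is within $\hat d$-distance $R$ of $C$. For $c\in C$, let $y_c$ be the last point under $\preceq_c$ among the points $y\in Y$ with $\hat d_{cy}\le R$.

The balls $B(c,y_c)$ have true radius at most $R$. Together they contain half of $Y$, and hence at least $3/8$ of $Z$. Split these points of $Z$ into at most $k$ parts, each inside one ball. Give each part $D_P=2R$ and remove it from $Z$. There are $O(\log n)$ rounds, which gives the bounds on queries and parts.

Now fix $Q$ with $|Q|\le k$ and a round with $R>0$. Suppose at least $5/8$ of $Z$ lies in the open balls of radius $R/162$ around $Q$. Then so does half of $Y$. Choose one point of $Y$ from each of these balls that contains one. Half of $Y$ is at $\hat d$-distance less than $R$ from the chosen points, contradicting the minimality of $R$. So more than $3|Z|/8$ points satisfy $324\,d_{xQ}\ge2R$.

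For $t\ge0$, apply this to the first round with $2R>t$, if there is one. Every point with $D_x>t$ is in $Z$ at the start of that round, so
$$|\{x:D_x>t\}|\le3\,|\{x:324\,d_{xQ}>t\}| .$$
Thus the $j$th largest $D_x$ is at most $324$ times the $\lceil j/3\rceil$th largest $d_{xQ}$. Splitting the indices $j$ by residue modulo $3$ writes $(D_x)_x$ as a sum of three vectors, each of norm at most $324\,V(Q)$. ∎

**Theorem 6.2.** A deterministic mechanism that queries $O(k\log^2n)$ points, once each, has constant distortion for every monotone symmetric norm. Its queries do not depend on the norm.

*Proof.* Let $M$ contain one point of each part, and let $m(x)$ be the chosen point in the part of $x$. Apply Corollary 3.3 to $M$, and then Lemma 2.1 with $a=972$ and $c=81$. ∎

### 6.2 A one2all sample

Fix $p\in[1,2]$ and use the $\ell_p$ norm. Write
$$W(Q)=\sum_x d_{xQ}^{\,p}=V(Q)^p,\qquad U=\sum_P|P|\,D_P^{\,p}.$$
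Given a size parameter $s$, draw
$$s_P=\max\big\{1,\lceil s|P|D_P^{\,p}/U\rceil\big\}$$
independent uniform points from each part $P$, and give each draw weight $w_P=|P|/s_P$. If $U=0$, all parts are singletons and we take $s_P=1$. Let $\hat W(Q)$ be the weighted sum of $d_{xQ}^{\,p}$ over the draws.

The sample has size $s+O(k\log n)$ and total weight $n$. Its rate in $P$ is within a factor of $2$ of $\max\{sD_P^{\,p}/U,\ 1/|P|\}$. These are the two terms of (1), with $D_P$ in place of $d_{xM}$. Sampling each part separately, as in [4], lets us apply $s$ to the first term only. Coresets of comparable size are known when distances are given [6].

**Lemma 6.3.** For $\alpha\ge1$ and every $Q$ with $W(Q)\ge U/\alpha$,
$$\Pr\big[\,|\hat W(Q)-W(Q)|>\eta W(Q)\,\big]\le2\exp\Big(-\frac{\eta^2s}{4\alpha(\alpha+1)}\Big).$$

*Proof.* The estimate is unbiased, and it is exact if $U=0$. Let $a_P=\max_{x\in P}d_{xQ}$. On $P$, the values $d_{xQ}^{\,p}$ lie in an interval of length at most $p\,a_P^{p-1}\min\{D_P,a_P\}$. Since $p\le2$, the square of this length is at most $4a_P^{\,p}D_P^{\,p}$.

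We have $w_PD_P^{\,p}\le U/s$, and $a_P^{\,p}\le2(d_{xQ}^{\,p}+D_P^{\,p})$ for every $x\in P$. So the squared ranges of the weighted draws sum to at most
$$\sum_P4s_Pw_P^2\,a_P^{\,p}D_P^{\,p}\le\frac{4U}{s}\sum_P|P|\,a_P^{\,p}\le\frac{8U(W(Q)+U)}{s}\le\frac{8\alpha(\alpha+1)}{s}W(Q)^2 .$$
Apply Hoeffding's inequality. ∎

It remains to learn the distances from the sample to all possible centroids. We use binary search over geometric thresholds, as in [17].

**Algorithm 2: Clustering from a one2all sample**

1. Compute the partition of Lemma 6.1 and the solution $Q_0$ of Theorem 6.2.
2. Find $b=\max_x d_{xQ_0}$ by asking each centroid for the distance to the last-ranked point of its cluster. If $b=0$, return $Q_0$.
3. Draw the sample with $\alpha=972^2$ and $s=\lceil4\alpha(\alpha+1)\eta^{-2}\ln(2n^{k+1})\rceil$.
4. Take the thresholds $(1+\eta)^j\eta b/n$ for $j=0,1,\dots$, up to the first that is at least $nb$. Locate each threshold in the ranking of each sampled point by binary search.
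5. For sampled $x$ and $q\in X$, let $\tilde d_{xq}$ be the smallest threshold that is at least $d_{xq}$, or $\infty$ if there is none. Define $\tilde W$ as $\hat W$ with $\tilde d$ in place of $d$. Return a set of at most $k$ centroids that minimizes $\tilde W$.

### 6.3 Analysis

**Theorem 6.4.** Let $p\in[1,2]$ and $0<\epsilon\le1/2$. With $\eta$ a small enough constant multiple of $\epsilon$, Algorithm 2 makes $O(k\epsilon^{-3}\log^2n\,\log(n/\epsilon))$ queries. With probability at least $1-1/n$, its output satisfies $V(Q)\le(1+\epsilon)V^*$.

*Proof.* Step 4 dominates the query count. It has $O(k\eta^{-2}\log n)$ sampled points, $O(\eta^{-1}\log(n/\eta))$ thresholds, and $O(\log n)$ queries per search.

By Lemma 6.1, every $Q$ with $|Q|\le k$ has $W(Q)\ge U/\alpha$. There are at most $n^k$ such sets. By Lemma 6.3, with probability at least $1-1/n$, all of them satisfy $|\hat W(Q)-W(Q)|\le\eta W(Q)$. Assume this event.

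Let $Q^*$ be optimal. We have $b\le V(Q_0)=O(V^*)$, and $d_{xQ^*}\le V^*\le nb$ for every $x$. So $\tilde d_{xQ^*}\le\max\{(1+\eta)d_{xQ^*},\ \eta b/n\}$ for every sampled $x$. Since $\tilde d\ge d$ and the weights sum to $n$, the output $Q$ satisfies
$$(1-\eta)W(Q)\le\tilde W(Q)\le\tilde W(Q^*)\le(1+\eta)^p\,\hat W(Q^*)+\eta b^p\le(1+O(\eta))\,W(Q^*).\qquad∎$$

### 6.4 Computation

The distance estimates of Sections 3–5 take time polynomial in $n$ and $1/\epsilon$. The mechanisms of this section, as stated, use exhaustive search to choose $Y$, $C$, and the final centroids. These searches make no queries, and we make no claim about their running time.

## 7 Conclusion

Given the rankings, a forest of known distances determines an arbitrary metric within a constant factor. One query per point is therefore the exact requirement for constant distortion in $k$-median with $k\ge3$. The same queries serve all monotone norms, and three queries per point suffice with separate candidates.

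Two quantitative questions remain. First, the best stretch of a deterministic one-round mechanism with one query per point lies between $2$ and $9$. For the lower bound, fix a linear order on the pairs, give an unknown prefix length $1$, and give the rest length $2$. Stretch below $2$ in one round then requires querying every pair. Second, Theorem 5.1 uses $O(\epsilon^{-1}\log(1/\epsilon))$ queries per point only on average. We do not know whether stretch $1+\epsilon$ is possible when the number of queries to every point is bounded by a function of $\epsilon$ alone.
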